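\documentclass{article}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{bm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tM}{\widetilde M_n}
\allowdisplaybreaks[4]

\title{Limit Laws for the Maximum Interpoint Distance\\ under Arbitrary Toeplitz Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum interpoint distance $M_n$ of $n$ independent copies of $\bm X=\bm\mu+\R^{1/2}\bm\epsilon$. Here $\R$ is any $p\times p$ Toeplitz correlation matrix, the entries of $\bm\epsilon$ are i.i.d.\ sub-Gaussian variables taking at least three values, and $\log n=o(p^{1/4})$. No mixing condition or bound on the kurtosis is imposed. We prove that $M_n^2$ has only two kinds of limit laws, and that the normalized gap $\Delta_n=(\lambda_1-\lambda_2)/\|\R\|_F$ between the two largest eigenvalues decides between them. If $\Delta_n$ stays away from zero, every subsequential limit is an explicit non-Gumbel functional of two Poisson processes. If $\Delta_n\to0$, every subsequential limit is a (possibly continuous) product of Gumbel distribution functions. For entries with zero skewness, $M_n^2$ is asymptotically Gumbel if and only if $\Delta_n\to0$. We show that this criterion can fail for skewed entries. For normal data it holds for every nonzero covariance matrix and every dimension.
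\end{abstract}

\section{Introduction}

Let $\bm X_1,\dots,\bm X_n$ be independent copies of a random vector in $\mathbb R^p$ with covariance matrix $\R$, and let
\[
M_n=\max_{1\le i<j\le n}|\bm X_i-\bm X_j|
\]
be the Euclidean diameter of the sample. To use $M_n$ for detecting outliers one needs its null distribution. This paper asks how that distribution depends on $\R$.

For a fixed normal population the answer is known. Matthews and Rukhin \cite{MR} obtained a Gumbel limit for $\R=\mathbf I_p$ with $p\ge2$, and Jammalamadaka and Janson \cite{JJ} extended it to other spherical laws. Demichel, Fermin and Soulier \cite{DFS} treated elliptical laws. They found a limit built from two Poisson processes when the largest eigenvalue is simple.

When $p\to\infty$ and the components are independent, Gumbel limits were proved by Tang, Lu and Xie \cite{TLX} and by Heiny and Kleemann \cite{HK}, for kurtosis at most $5$. Heiny, Jiang, Pham and Qi \cite{HJPQ} removed that bound, and found other limits when the kurtosis diverges. Dependent components were studied by Yan and Feng \cite{YF} in the model
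\begin{equation}\label{model}
\bm X_i=\bm\mu+\R^{1/2}\bm\epsilon_i,\qquad \R=(r_{|k-l|})_{p\times p},\quad r_0=1,
\end{equation}
with i.i.d.\ sub-Gaussian entries $\epsilon_{ik}$. They proved a Gumbel limit under $\rho$-mixing at a stretched exponential rate, kurtosis below $5$, and a growth condition that implies $(\log n)^{21}=o(p)$. These high-dimensional results all rest on the asymptotic normality of a single squared distance, which fails under strong dependence.

We consider model \eqref{model} with no condition on the correlations $r_k$, which may also depend on $n$. We assume that the entries take at least three values and that $(\log n)^4=o(p)$. Our main result, Theorem \ref{th2}, shows that all limit laws belong to two families, separated by the top spectral gap of $\R$. It also gives a necessary and sufficient condition for a Gumbel limit when the skewness is zero or $\R$ lies outside one critical window. Theorem \ref{th3} shows that inside this window skewed data can have limit laws that never occur for normal data.

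The main difficulty is that several nearly maximal pairs may share a point, so the number of exceedances need not be Poisson. When $\|\R\|_F/\lambda_1\to\infty$ we do not locate the maximum precisely. We show instead that the nearly maximal pairs form isolated edges and stars, and we find their intensity by moving one point at a time.

\section{Main results}

\begin{definition}
(a) A \emph{Gumbel product} is a distribution function
\[
\exp\Big(-\int e^{-\theta x}\,\nu(d\theta)\Big),\qquad x\in\mathbb R,
\]
where $\nu$ is a finite nonzero measure on a bounded subset of $(0,\infty)$. It is of Gumbel type exactly when $\nu$ is a point mass.

(b) Let $1>\rho_2\ge\rho_3\ge\dots\ge0$ with $\sum\rho_k^2<\infty$, and let $\sigma\ge0$. Let $\{\Gamma_i\}$ and $\{\Gamma_j'\}$ be Poisson processes with intensity $e^{-x}dx$, and let $g_{ik},g'_{jk},\xi_{ij}$ be standard normal variables, all independent. Put
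\[
\zeta(\rho,\sigma)=\sup_{i,j}\Big\{4\Gamma_i+4\Gamma_j'+\sum_{k\ge2}\rho_k\big[(g_{ik}-g'_{jk})^2-2\big]+\sigma\xi_{ij}\Big\}.
\]
An \emph{antipodal law} is the law of an increasing affine function of some $\zeta(\rho,\sigma)$.
\end{definition}

We show below that $\zeta(\rho,\sigma)$ is finite and that no antipodal law is a Gumbel product.

Throughout, $n\to\infty$, and $p$ and $\R$ may depend on $n$. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\R$, with orthonormal eigenvectors $\bm e_k$, and put $\lambda_k=0$ for $k>p$. Let $m_n$ be a median of $M_n^2$, and set
\[
L=\log n,\qquad s=\|\R\|_F,\qquad a_n=\Big(\lambda_1^2+\frac{s^2}{L}\Big)^{1/2},\qquad \Delta_n=\frac{\lambda_1-\lambda_2}{s}.
\]
We use the following conditions.
\begin{itemize}
\item[(C1)] The $\epsilon_{ik}$ are i.i.d.\ with a fixed sub-Gaussian law of mean $0$ and variance $1$ that takes at least three values. With $\kappa_j=\E\epsilon_{11}^j$, the last requirement means $\kappa_4>1+\kappa_3^2$.
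\item[(C2)] $\R$ is a Toeplitz correlation matrix and $L^4=o(p)$.
\item[(C3)] $\kappa_3\lambda_1\sqrt{pL}=o(s^2+\lambda_1^2L)$.
\end{itemize}

\begin{remark}
Since $s^2\ge p$, Condition (C3) fails only if $\kappa_3\neq0$ and, along a subsequence, $s^2$, $\lambda_1^2L$ and $p$ are all of the same order.
\end{remark}

We compare $M_n^2$ with a Gaussian model. For $x=(x_0,\dots,x_p)$ and $y$ in $\mathbb R^{p+1}$, let
\begin{equation}\label{D}
D(x,y)=\sum_{k=1}^p\lambda_k\big[(x_k-y_k)^2-2\big]+U(x)+U(y),\qquad U(x)=b\sum_{k=1}^p(1-x_k^2)+\beta^Tx.
\end{equation}
In Theorem \ref{th1} we take $b=0$ and $\beta=0$. Otherwise we take
\[
b=1,\qquad \beta_0=\sqrt{p(\kappa_4-1-\kappa_3^2)},\qquad \beta_k=\kappa_3\bm 1^T\bm e_k\quad(k\ge1).
\]
Let $Z_1,\dots,Z_n$ be independent standard normal vectors in $\mathbb R^{p+1}$, and put $\tM=\max_{i<j}D(Z_i,Z_j)$. With $\psi(\theta)=\log\E e^{\theta D(Z_1,Z_2)}$, define $\theta_n>0$ by
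\[
\theta_n\psi'(\theta_n)-\psi(\theta_n)=2L.
\]
For normal data no condition is needed.

\begin{theorem}\label{th1}
Let $\bm X_i\overset{i.i.d.}{\sim}N(\bm\mu,\R)$, where $\R\ne0$ is any covariance matrix and $p\ge1$ is arbitrary. Then $(M_n^2-m_n)/a_n$ is tight. If $\liminf\Delta_n>0$, all its subsequential limits are antipodal laws. If $\Delta_n\to0$, then
\begin{equation}\label{gumbel}
\P\big(\theta_n(M_n^2-m_n)\le x\big)\to\exp\big(-e^{-x}\log2\big),\qquad x\in\mathbb R.
\end{equation}
\end{theorem}

Our main result concerns sub-Gaussian entries.

\begin{theorem}\label{th2}
In model \eqref{model}, assume (C1) and (C2). Then $(M_n^2-m_n)/a_n$ is tight, and the following hold.
\begin{itemize}
\item[(i)] If $\liminf\Delta_n>0$, all its subsequential limits are antipodal laws.
\item[(ii)] If $\Delta_n\to0$, all its subsequential limits are Gumbel products.
\item[(iii)] Assume also (C3). Then some affine normalization of $M_n^2$ has a Gumbel limit if and only if $\Delta_n\to0$. In that case \eqref{gumbel} holds.
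\item[(iv)] With or without (C3), $\sup_t|\P(M_n^2-2p\le t)-\P(\tM\le t)|\to0$.
\end{itemize}
\end{theorem}

Condition (C3) cannot be dropped from (iii).

\begin{theorem}\label{th3}
There are a three-point law satisfying (C1) and Toeplitz correlation matrices with $p=2n$, all $r_k>0$ and $\Delta_n\to0$, such that no subsequence of $M_n^2$ has a Gumbel limit under any affine normalization.
\end{theorem}

By Theorem \ref{th1}, normal data with these same matrices do have a Gumbel limit. For a different statistic, the largest sample correlation, the maximum of two Gumbel variables appears in \cite{JP}. For a fixed power-law correlation sequence, the Gumbel law breaks down at the exponent $1/2$.

\begin{corollary}\label{cor}
Assume (C1) and (C2), with a fixed sequence $r_k\sim ck^{-\alpha}$, where $c,\alpha>0$.
\begin{itemize}
\item[(a)] Let $\alpha<1/2$, and let $\mu_1>\mu_2\ge\cdots$ be the eigenvalues of the kernel $|x-y|^{-\alpha}$ on $L^2[0,1]$. Then, with $\rho_k=\mu_k/\mu_1$,
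\[
\frac{M_n^2-2p}{\lambda_1}-8\log n+4\log(4\pi\log n)+2\xrightarrow{d}\zeta(\rho,0).
\]
\item[(b)] If $\alpha=1/2$, then \eqref{gumbel} holds. It also holds for $\alpha>1/2$ if $\kappa_3=0$ or $L=o(p^{2\alpha-1})$.
\end{itemize}
\end{corollary}

\begin{remark}
The Toeplitz form enters only through Lemma \ref{toep}. So Theorem \ref{th2} holds for all correlation matrices with $\max_k(\R^2)_{kk}=O(s^2/p)$, provided $L^4=o(p)$. Part (iv) cannot hold when $L\asymp p^{1/3}$, because the sixth moment then matters even for $\R=\mathbf I_p$ \cite[Remark 2.6]{HK}. We do not determine which measures $\nu$ occur in (ii), and in general we give no closed formula for $m_n$.
\end{remark}

The results bear on the two applications proposed in \cite{YF}.

1. {\it Test of a covariance matrix.} To test $H_0:\R=\R_0$, reject when $M_n^2-2p$ exceeds the appropriate quantile of $\tM$, which can be simulated. Under (C1) and (C2), with $\kappa_3$ and $\kappa_4$ known, part (iv) shows that the level is asymptotically exact for every Toeplitz $\R_0$.

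2. {\it Outlier detection.} The same quantile gives an outlier test when $\R,\kappa_3,\kappa_4$ are known; we do not treat their estimation. The critical value of \cite{YF}, derived under mixing, is $2p+O(s\sqrt L)$. In Corollary \ref{cor}(a) we have $M_n^2-2p=(8+o_P(1))\lambda_1L$ and $\lambda_1\asymp s$. There that critical value would flag a clean sample with probability tending to one.

\section{Proof of main results}

The assertions of Theorems \ref{th1} and \ref{th2} can be checked along subsequences, so we pass to subsequences freely. Constants $c,C>0$ do not depend on $n$. We write $\gamma$ for the law of $Z_1$ and $\gamma^2=\gamma\otimes\gamma$.

Unless stated otherwise, we divide $\R$, $b$, $\beta$ and $D$ by $a_n$, multiply $\theta_n$ by $a_n$, and keep the same letters. In both theorems we then have
\begin{equation}\label{norm}
\lambda_1^2L+s^2=L,\qquad b\le\lambda_1,\qquad bL\to0,\qquad pb^2+|\beta|^2\le C\beta_0^2\le C's^2.
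\end{equation}
Put $A=\mathrm{diag}(0,\lambda_1,\dots,\lambda_p)$. In terms of the independent standard normal vectors $u=(x-y)/\sqrt2$ and $v=(x+y)/\sqrt2$,
\begin{equation}\label{uv}
D=\sum_{k\ge1}(2\lambda_k-b)(u_k^2-1)-b\sum_{k\ge1}(v_k^2-1)+\sqrt2\,\beta^Tv.
\end{equation}
We need three known results.

\begin{lemma}[Hanson--Wright inequality \cite{RV}, with Hoeffding's bound]\label{HW}
Let $z$ have independent, centered, uniformly sub-Gaussian coordinates of variance $1$. Then $Q=z^TBz-\tr B+w^Tz$ satisfies
\[
\P(|Q|>t)\le4\exp\big(-c\min\{t^2/(\|B\|_F^2+|w|^2),\ t/\|B\|\}\big).
\]
\end{lemma}

Let $\mathcal L$ be the Ornstein--Uhlenbeck generator. By Lemma \ref{HW} and \eqref{norm}, outside a set of $\gamma^2$-measure $n^{-10}$,
\begin{equation}\label{typ}
|D|+|\mathcal LD|+|\nabla D|^2+|Ax|^2+|x^TAx-\tr A|+x_0^2\le CL.
\end{equation}
Moreover, the maximum of the left side over all sample pairs has second moment $O(L^2)$.

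\begin{lemma}[Talagrand's $L^1$--$L^2$ inequality; see \cite{Ch,CL}]\label{Tal}
If $f$ is a locally Lipschitz function of a standard normal vector and $|\nabla f|\in L^2$, then
\[
\operatorname{Var}f\le C\sum_i\frac{\|\partial_if\|_2^2}{1+\log(\|\partial_if\|_2/\|\partial_if\|_1)}.
\]
\end{lemma}

\begin{lemma}[\cite{AGG}, Theorem 1]\label{AGG}
Let $E_e$ be finitely many events, each independent of the family $\{E_{e'}:e'\notin B_e\}$, where $e\in B_e$. Then the probability that none occurs differs from $\exp(-\sum_e\P(E_e))$ by at most
\[
b_1+b_2=\sum_e\sum_{e'\in B_e}\P(E_e)\P(E_{e'})+\sum_e\sum_{e\ne e'\in B_e}\P(E_e\cap E_{e'}).
\]
\end{lemma}

We prove three further lemmas. The first uses Wiener's argument for nonnegative Fourier coefficients.

\begin{lemma}\label{toep}
Every real positive semidefinite Toeplitz matrix satisfies $\max_k(\R^2)_{kk}\le2\tr(\R^2)/p$.
\end{lemma}

\begin{proof}
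By Carath\'eodory's theorem, $r_{|h|}=\int e^{ih\omega}\,m(d\omega)$ for $|h|<p$, with a symmetric positive measure $m$. Use this formula to define $r_h$ for all $h\in\mathbb Z$. Let $F_p\ge0$ be the Fej\'er kernel. For every integer $j$,
\[
\sum_h\Big(1-\frac{|h-j|}{p}\Big)_+r_h^2=\int e^{ij\omega}F_p\,d(m*m)\le\int F_p\,d(m*m)=\frac{\tr(\R^2)}p.
\]
Now $(\R^2)_{kk}$ is the sum of $r_h^2$ over $p$ consecutive integers $h$. Choose $j$ within distance $p/2$ of all of them.
\end{proof}

\begin{lemma}\label{thick}
Let $f$ be $C^1$ with $f(x)+|x|^2/2$ convex. Let $T$ be a matrix with two rows whose two singular values are at least $1/\eta$. Then for all $t\in\mathbb R$ and $z_0\in\mathbb R^2$,
\[
\gamma\{f\ge t,\ |Tx-z_0|\le1\}\le C\eta\,\gamma\{f>t-1\}.
\]
\end{lemma}

\begin{proof}
Condition on the component of $x$ orthogonal to the rows of $T$. We are then in $\mathbb R^2$, and the set on the left is a compact subset of a disc of radius $\eta$. If it is nonempty, let $z$ be a point of it with smallest norm $r$. Every circle meets the disc in length at most $2\pi\eta$. So the set has Gaussian measure at most $C\eta e^{-r^2/2}/(1+r)$.

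The set $\{w:|w|\le1,\ |z^Tw|\le1\}$ is centrally symmetric and has area at least $c/(1+r)$. On at least half of it $\nabla f(z)^Tw\ge0$. There $f(z+w)>t-1$, and the Gaussian density at $z+w$ is at least $ce^{-r^2/2}$.
\end{proof}

\begin{lemma}\label{second}
Let $Q$ be a Gaussian law of $(x,y)$ with mean $w$ and covariance $\Sigma$, where $cI\le\Sigma\le CI$ and $\|\Sigma-I\|_F^2+|w|^2=O(L)$. Suppose that, for a fixed $\eta>0$, its entropy relative to $\gamma^2$ is at most $(2-\eta)L$, and the entropies of both marginals relative to $\gamma$ are at most $(1-\eta)L$. Then $\tM\ge\E_QD-o_P(L)$.
\end{lemma}

\begin{proof}
Under $Q$, the variable $D$ and the three log-likelihood ratios have variance $O(L)$. Let $G$ be the event that each is within $L^{2/3}$ of its mean, so that $Q(G)\to1$. The sum $\sum_{i\le n/2<j}(1_G\,dQ/d\gamma^2)(Z_i,Z_j)$ has mean $(1+o(1))n^2/4$. Its variance is at most
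\[
e^{L^{2/3}}\big(n^2\cdot n^{2-\eta}+2n^3\cdot n^{1-\eta}\big)=o(n^4).
\]
So some sample pair lies in $G$ with probability tending to one.
\end{proof}

\subsection{Proof of Theorems \ref{th1} and \ref{th2}}

For a pair $e=\{i,j\}$ write $D_e=D(Z_i,Z_j)$. For $\omega>0$ put
\[
F_\omega=\omega^{-1}\log\sum_e\exp(\omega D_e),\qquad \pi_e^\omega=\exp\big(\omega(D_e-F_\omega)\big),\qquad \bar m=\E\tM.
\]

\medskip\noindent\textbf{Step 1: tightness.} We show that, for some constant $\omega$,
\begin{equation}\label{tight}
\operatorname{Var}\tM=O(1),\qquad \sum_e\exp\big(\omega(D_e-\tM)\big)=O_P(1).
\end{equation}
The maximizing pair is a.s.\ unique. By exchangeability, each partial derivative of $\tM$ vanishes outside an event of probability $2/n$. Also $\E|\nabla\tM|^2=O(L)$. So Lemma \ref{Tal} gives the first claim.

For the second claim we first show that, with probability tending to one,
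\begin{equation}\label{grad}
|\nabla_{Z_i}D_e|^2\ge cL\quad\text{whenever }i\in e\text{ and }D_e\ge\tM-L.
\end{equation}
Suppose that $\liminf s^2/L>0$. The vector $\nabla_xD$ is $-2Ay$ plus a function of $x$. Anderson's inequality and $\lambda_k\le1$ give, for $z>0$,
\[
\P(|\nabla_xD|^2\le cL)\le e^{zcL/4}\prod_k(1+2z\lambda_k^2)^{-1/2}\le e^{zcL/4}(1+2z)^{-s^2/2}.
\]
This is at most $n^{-3}$ if we take $z$ large and then $c$ small.

Suppose instead that $s^2=o(L)$. Then $\lambda_1\to1$, and $|U|+|\nabla U|^2=o_P(L)$ uniformly over the sample. The two points with extreme coordinate $x_1$ show that $\tM\ge(8-o_P(1))L$. So the pairs in \eqref{grad} satisfy $\sum_k\lambda_k(u_k^2-1)\ge3L$. For a small fixed $\eta$, Lemma \ref{HW} shows that the terms with $\lambda_k\le\eta$ contribute at most $L$, for all pairs. Hence $|Au|^2\ge2\eta L$, and \eqref{grad} follows.

We now integrate by parts against a test function, as in the derivation of the Ghirlanda--Guerra identities \cite{GG}. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\omega\ge3$ and $K\ge1$, put $f=\chi((F_\omega-F_{2\omega})/K)$ and $\pi=\pi^\omega$. Then
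\[
-\E\Big[f\sum_e\pi_e\mathcal LD_e\Big]=\E[\nabla f\cdot\nabla F_\omega]+\frac\omega2\,\E\Big[f\sum_{e,e'}\pi_e\pi_{e'}|\nabla D_e-\nabla D_{e'}|^2\Big].
\]
By \eqref{typ}, the left side is at most $CL\,\E f+o(L)$, and the first term on the right is at most $CL/K$ in absolute value. Here $C$ does not depend on $\omega$ or $K$.

On $\{f>0\}$ we have $\sum_e\pi_e^2=\exp(-2\omega(F_\omega-F_{2\omega}))\le1/4$. The pairs with $D_e<\tM-L$ have total weight at most $1/n$. If $e\ne e'$, some $i\in e$ is not in $e'$. So when $f>0$ and \eqref{grad} holds, the double sum is at least $cL/2$. Therefore
\[
(c\omega/4-C)\,\E f\le C/K+o(1).
\]
For $\omega$ large this shows that $F_\omega-F_{2\omega}$ is tight. The sum in \eqref{tight} equals $1/\max_e\pi_e\le1/\sum_e\pi_e^2$, so \eqref{tight} is proved.

\medskip\noindent\textbf{Step 2: reduction to the Gaussian model.} In Theorem \ref{th1}, the normalized and centered $M_n^2$ has exactly the law of $\tM$. For Theorem \ref{th2} we use the randomized Lindeberg method of \cite{DZ,Ko}. For arguments $\eta_{ik}=(x_{ik},x'_{ik})\in\mathbb R^2$ and $e=\{i,j\}$, consider
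\[
D_e=\sum_{k\ne l}\R_{kl}(x_{ik}x_{il}+x_{jk}x_{jl})-2\sum_{k,l}\R_{kl}x_{ik}x_{jl}+b\sum_k(x'_{ik}+x'_{jk}).
\]
If $\eta_{ik}=(\epsilon_{ik},\epsilon_{ik}^2-1)$, then $\max_eD_e=(M_n^2-2p)/a_n$. If the $\eta_{ik}$ are independent centered Gaussian pairs with the same covariance, then rotating to the eigenbasis shows that $\max_eD_e$ has the law of $\tM$.

Fix $\omega$ and put $G_\omega=2F_{2\omega}-F_\omega$, so that $G_\omega\le\max_eD_e\le F_\omega$. Let $\varphi$ be increasing and bounded, with three bounded derivatives. Let $f$ be $\varphi(F_\omega-\bar m)$ or $\varphi(G_\omega-\bar m)$. As a function of $(D_e)$, its third derivative in a direction $(w_e)$ is bounded by $C\sum_e(\pi_e^\omega+\pi_e^{2\omega})|w_e|^3$.

Let each $\eta_{ik}$ independently have the first law with probability $\vartheta$, and the Gaussian law otherwise. Then $d\E f/d\vartheta$ is the sum over $(i,k)$ of the effect of switching the law of $\eta_{ik}$. Each $D_e$ is affine in $\eta_{ik}$, with slope at most
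\[
d_{e,ik}=b+2\Big|\sum_{l\ne k}\R_{kl}x_{il}-\sum_l\R_{kl}x_{jl}\Big|\quad\text{if }e=\{i,j\},\qquad d_{e,ik}=0\quad\text{if }i\notin e.
\]
Expand $f$ around $\eta_{ik}=0$. The terms up to second order cancel. If $\max_ed_{e,ik}\le c_0$, moving $\eta_{ik}$ from $0$ to $\eta$ changes the weights by factors between $\exp(\pm4\omega c_0|\eta|)$. Both laws have exponential moments. So for small $c_0$ we may evaluate the weights in the expected remainder first at $0$, and then at the actual $\eta_{ik}$, losing only a constant. The weights sum to one, and hence
\[
\Big|\frac{d\E f}{d\vartheta}\Big|\le C\,\E\max_e\sum_{i,k}d_{e,ik}^3+C\sum_{e,i,k}\E\big[d_{e,ik}^3;\,d_{e,ik}>c_0\big].
\]
By Lemma \ref{toep}, $d_{e,ik}$ has sub-Gaussian norm $O(\sqrt{L/p})$. So the last sum is $O(n^2pe^{-cp/L})=o(1)$, and $\|\max d_{e,ik}\|_2=O(\sqrt{L(L+\log p)/p})$. By Lemma \ref{HW}, $\|\max_e\sum_{i,k}d_{e,ik}^2\|_2=O(L)$. The first term is therefore $O(\sqrt{L^3(L+\log p)/p})=o(1)$.

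In the Gaussian model, \eqref{tight} shows that $F_\omega-G_\omega\le2(F_\omega-\tM)$ tends to $0$ in probability as $n\to\infty$ and then $\omega\to\infty$. Hence
\[
\E\varphi\big((M_n^2-2p)/a_n-\bar m\big)-\E\varphi(\tM-\bar m)\to0.
\]
It remains to find the limits of the tight sequence $\tM-\bar m$. We may assume that $s$ converges (Steps 3 and 4) or that $s\to\infty$ (Steps 5 to 8).

\medskip\noindent\textbf{Step 3: bounded $s$ and an isolated top eigenvalue.} If $s$ converges, then $\lambda_1\to1$, and we rescale so that $\lambda_1=1$. By \eqref{uv}, $\theta_n\to1/4$. We may assume that $\lambda_k\to\rho_k$ and $\beta_k\to\bar\beta_k$ for each $k$. Then $\rho_1=\dots=\rho_d=1>\rho_{d+1}$ for some finite $d$, and $\Delta_n\to0$ if and only if $d\ge2$.

Let $W$ be the part of $D$ that involves the coordinates outside $\{1,\dots,d\}$. By \eqref{uv}, $\E W^2=O(1)$, and there is $\theta_\circ>1/4$ with
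\begin{equation}\label{W}
\E e^{\theta_\circ W}=O(1).
\end{equation}
The terms $b(1-x_k^2)$ with $k\le d$ are $o_P(1)$ uniformly over the sample, and we drop them.

Now let $d=1$. Define $\tau$ by $n\phi(\tau)=\tau$, where $\phi$ is the standard normal density. Then $\tau^2=2L-\log(4\pi L)+o(1)$. The points $\tau(Z_{i1}-\tau)$ and $\tau(-Z_{i1}-\tau)$ converge to two independent Poisson processes with intensity $e^{-x}dx$.

For a pair with $x_1\ge y_1$, write $x_1=\tau-t/\tau$, $y_1=-\tau+t'/\tau$ and $w=t+t'\le2\tau^2$. Outside an event whose probability is small for large $K$, all sample pairs have $t,t'\ge-K$. Put $w^*=w-w^2/(4\tau^2)$, so that $w^*\ge w/2$ when $w\ge0$. Then
\[
(x_1-y_1)^2=4\tau^2-4w^*,\qquad |x_1+y_1|\le\frac{w+2K}\tau,\qquad n^2\phi(x_1)\phi(y_1)\,dx_1dy_1\le e^{w^*}dt\,dt'.
\]
By \eqref{W}, the expected number of such pairs with $w>K'$ and $D>4\tau^2-K$ is at most
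\[
C_K\int_{K'}^\infty(w+2K)\exp\big\{-(4\theta_\circ-1)w/2+Cw/\tau\big\}\,dw.
\]
This is small for large $K'$. So only a tight number of extreme points matter. Their other coordinates are independent standard normal variables.

Split $W$ at an index $k_n\to\infty$ that grows slowly. The part from $k=0$ and $k>k_n$ is a quadratic polynomial whose matrix has operator norm $o(1)$. So any finite array of these parts is asymptotically normal. Computing covariances, we find along a subsequence that $\tM+2-4\tau^2$ converges in law to
\[
\sup_{i,j}\Big\{4\Gamma_i+4\Gamma'_j+\sum_{k\ge2}\rho_k\big[(g_{ik}-g'_{jk})^2-2\big]+\sigma\xi_{ij}+V_i+V'_j\Big\}.
\]
Here $\sigma^2=4(\lim s^2-\sum_{k\ge1}\rho_k^2)$ and $V_i=\sigma_0g_{i0}+\sum_{k\ge2}\bar\beta_kg_{ik}$, with $V'_j$ defined likewise, where
\[
\sigma_0^2=\lim\Big(\beta_0^2+\sum_{k_n<k\le p}\big[2(\lambda_k-b)^2+\beta_k^2\big]\Big).
\]
Replace $\Gamma_i$ by $\Gamma_i+V_i/4$, and do the same for $\Gamma_j'$. This multiplies both intensities by $\exp(\operatorname{Var}V_1/32)$ and shifts the means of $g_{ik}$ and $g'_{jk}$ by the same amount $\bar\beta_k/4$. Hence
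\begin{equation}\label{anti}
\tM+2-4\tau^2\xrightarrow{d}\zeta(\rho,\sigma)+\tfrac14\operatorname{Var}V_1.
\end{equation}

We record some properties of $\zeta=\zeta(\rho,\sigma)$. The sum $S=\sum_ie^{4\theta_\circ\Gamma_i}$ is positive stable with index $1/(4\theta_\circ)$. Bound $e^{\theta_\circ\zeta}$ by the corresponding sum over $i,j$. Given the Poisson processes, this sum has mean $CSS'$, where $S'$ is an independent copy of $S$. So the supremum is finite and attained, and its law is continuous. Jensen's inequality also gives $\E e^{\theta\zeta}<\infty$ for $0<\theta<1/4$.

A Gumbel product with these moments has $\nu((0,1/4))=0$, so its tail is $O(e^{-x/4})$. But the largest $\Gamma_i$ and $\Gamma'_j$ alone give $\P(\zeta>x)\ge cxe^{-x/4}$ for large $x$. Thus $\zeta$ is not a Gumbel product.

\medskip\noindent\textbf{Step 4: bounded $s$ and $d\ge2$.} This extends the setting of \cite{MR} to nearly equal eigenvalues. In this step only, let $z=(\sqrt{\lambda_k}x_k)_{1\le k\le d}$, define $z'$ likewise from $y$, and put $u=(z-z')/\sqrt2$ and $v=(z+z')/\sqrt2$. Up to an additive constant,
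\[
D=2|u|^2+Y,\qquad Y=\tilde\beta^Tv+W,\qquad |\tilde\beta|=O(1).
\]
Put $\delta_k=1/\lambda_k-1$, so that $\delta_1=0$ and $\delta_k\to0$ for $k\le d$. The density $f$ of $|z|^2$ at $t$ is proportional to $t^{d/2-1}e^{-t/2}\int_{S^{d-1}}\exp(-t\sum_k\delta_k\omega_k^2/2)\,d\omega$. Therefore, uniformly for $t\ge\sqrt L$,
\[
(\log f)'(t)\to-\tfrac12,\qquad f(t)\asymp t^{-1/2}e^{-t/2}V(t),\qquad V(t)=\prod_{k=2}^d\min(t,1/\delta_k)^{1/2}.
\]
Choose $r\sim\sqrt{2L}$ with $nf(r^2)=1$, and define $w$ by $we^{w/2}=V(r^2)$. Then
\[
w\to\infty,\qquad w=O(\log r),\qquad n^2f(2r^2-w)\,w/r\asymp1.
\]
We may assume that the last quantity converges. With probability at least $1-2e^{-K/2}-o(1)$, all sample points satisfy $|z|^2\le r^2+K$.

Fix $h\in\mathbb R$, and count the pairs of such points with $2|u|^2+Y>4r^2-2w+h$. Writing $|u|^2=2r^2-w+t$, the expected count is
\[
\binom n2\int f(2r^2-w+t)\,\P\big(Y>h-2t,\ |v|^2+2|u^Tv|\le w-t+2K\ \big|\ t\big)\,dt.
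\]
For fixed $t$, the second event has probability $(1+o(1))w/(2\sqrt\pi r)$. On that event $v$ is asymptotically standard normal in $u^\perp$. The law of $u/|u|$ depends on $t$ only through $o(1)$ in total variation. So along a subsequence the conditional law of $Y$ converges to that of a variable $Y_\infty$ that does not depend on $t$ or $K$.

By \eqref{W}, the range $|u|^2<\sqrt L$ contributes $o(1)$. Elsewhere the integrand, with its prefactor, is at most $C(1+|t|)e^{-t/2+o(1)|t|}\min(1,e^{2\theta_\circ t})$. By dominated convergence the expected count tends to
\[
c\int e^{-t/2}\,\P(Y_\infty>h-2t)\,dt=c'e^{-h/4},
\]
where $0<c'<\infty$ does not depend on $K$. The same computation shows that pairs with $|Y|>K'$ contribute little when $K'$ is large, so we discard them.

A remaining pair has $|z-z'|\ge R:=(4r^2-2w-C)^{1/2}$. Let $g$ be standard normal in $\mathbb R^d$. It has the law of $z'$ plus an independent symmetric vector. So for fixed $z$, convexity gives $\P(|z-z'|\ge R)\le2\P(|z-g|\ge R)$. The right side increases with $|z|$. The density of $|z-g|$ at $t$ is at most $C(t/|z|)^{(d-1)/2}e^{-(t-|z|)^2/2}$. Hence, uniformly in $|z|^2\le r^2+K$,
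\[
n\,\P(|z-z'|\ge R)\le Cn\,r^{-1}e^{-r^2/2+w/2}\le C/w\to0.
\]
So $b_1+b_2\to0$ in Lemma \ref{AGG}. Letting $K'\to\infty$ and $K\to\infty$ gives the limit $\exp(-c'e^{-h/4})$. This is a Gumbel law with scale $4=\lim1/\theta_n$.

\medskip\noindent\textbf{Step 5: for $s\to\infty$, the exceedances have no dense part.} From now on $s\to\infty$, and so $\Delta_n\to0$. Put
\[
\bar D=D-\bar m,\qquad q_t(x)=n\,\gamma\{y:\bar D(x,y)>t\}.
\]
For fixed $t$, call a sample pair with $\bar D>t$ an edge. By \eqref{tight}, the number of edges is tight. This has three consequences.
\begin{itemize}
\item[(a)] $\limsup_nn\gamma\{q_t>K\}\to0$ as $K\to\infty$. Indeed, such a point in one half of the sample is likely to have at least $K/4$ neighbours in the other half.
\item[(b)] $n^2\gamma^2\{\bar D>t,\ q_t(x)\le K,\ q_t(y)\le K\}=O(1)$. Indeed, the number of these edges has variance at most $1+2K$ times its mean.
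\item[(c)] $n\gamma\{q_t>\delta\}=O(1)$ for each $\delta>0$. To see this, choose $K$ with $n\gamma\{q_t>K\}\le\delta/2$ and apply (b).
\end{itemize}
We claim that
\begin{equation}\label{nodense}
n^2\gamma^2\{(x,y)\in S\times S:\bar D>t\}\to0\quad\text{whenever }\gamma(S)=O(1/n).
\end{equation}
Enlarge $S$ so that $n\gamma(S)$ is constant, and put $\gamma_S=\gamma(\cdot\mid S)$. With probability bounded below, exactly two sample points fall in $S$. So by \eqref{tight}, $\gamma_S^2\{\bar D>K\}$ is small for large $K$. If \eqref{nodense} fails, then by (a) there are $K,K'$ such that, along a subsequence, the set
\[
E=\{|\bar D(x,y)|\le K,\ q_{-K-1}(x)\le K',\ q_{-K-1}(y)\le K'\}
\]
has $\gamma_S^2(E)\ge c$. Take $x^0,x^1,y^0,y^1,y^2$ independent with law $\gamma_S$. By Jensen's inequality, all six pairs $(x^i,y^j)$ lie in $E$ with probability at least $c^6$. We show that this probability tends to $0$.

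For every $x$, and for $T$ and $z_0$ as in Lemma \ref{thick}, that lemma gives
\begin{equation}\label{small}
\gamma_S\{y:(x,y)\in E,\ |Ty-z_0|\le1\}\le C\eta.
\end{equation}
It follows that, uniformly in $x$ and in the affine line $\ell$,
\begin{equation}\label{line}
\gamma_S\{y:(x,y)\in E,\ \operatorname{dist}(Ay,\ell)\le\sqrt s\}\to0.
\end{equation}
To prove this, write the distance as $|PAy-w|$, where $P$ is an orthogonal projection of corank one. Let $G$ be an independent standard Gaussian matrix with two rows. Since $\|PA\|\le1$ and $\|PA\|_F\sim s$, both singular values of $GPA$ are $(1+o_P(1))s$. For each $y$ in \eqref{line}, we have $|G(PAy-w)|\le2\sqrt s$ with probability at least $1/2$. Now apply \eqref{small} with $T=GPA/(2\sqrt s)$ and average over $G$.

By \eqref{line} with $x=x^0$, we may assume that each of the vectors $A(y^1-y^0)$ and $A(y^2-y^0)$ is at distance at least $\sqrt s$ from the span of the other. The matrix $T$ with these two rows then has singular values at least $\sqrt{s/2}$. The difference $D(x,y^j)-D(x,y^0)$ equals $-2x^TA(y^j-y^0)$ plus a term free of $x$. So if $(x^1,y^j)\in E$ for all $j$, then $Tx^1$ lies in a disc of radius $2K$ determined by the $y^j$. By \eqref{small} and symmetry, this has probability $O(s^{-1/2})$. This contradiction proves \eqref{nodense}.

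\medskip\noindent\textbf{Step 6: the leading order.} In this step assume
\begin{equation}\label{bal}
\lambda_1\beta_1=o(\sqrt L).
\end{equation}
This follows from (C3), and also from $\beta_0^2=o(L)$. Put $t^*=\psi'(\theta_n)$. We show that $\theta_n\asymp1$ and
\begin{equation}\label{lln}
\bar m=t^*+o(L),\qquad t^*\asymp L,\qquad \exp\big(\psi(\theta_n)-\theta_nt^*\big)=n^{-2}.
\end{equation}
The last identity is the definition of $\theta_n$. With Chernoff's bound it gives $\tM\le t^*+O_P(1)$.

Let $H=\theta\psi'-\psi$ on $[0,\theta_*)$, where $\theta_*=1/(4\lambda_1-2b)\ge1/4$. Then $H'=\theta\psi''$. By \eqref{uv}, $\psi''=O(L)$ on $[0,1/8]$, and $\psi''\ge cs^2$ for bounded $\theta$. Also $\lambda_1\ge1/2$ or $s^2\ge3L/4$. Hence $c\le H^{-1}(L)\le\theta_n\le C$, and $t^*\ge2L/\theta_n\ge cL$.

For the lower bound on $\tM$, fix a small $\eta>0$ and set
\[
\theta'=H^{-1}((2-\eta)L),\qquad \theta=\min\{\theta',(1-\eta)\theta_*\},\qquad w^2/2=H(\theta')-H(\theta).
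\]
Let $Q$ be the law obtained by tilting $\gamma^2$ by $e^{\theta D}$ and then shifting $u_1$ by $w$. Its relative entropy is $(2-\eta)L$, and $\E_QD=\psi'(\theta)+w^2/(2\theta_*)$. Since $d\psi'=dH/\theta$, we get $\E_QD\ge t^*-C\eta L$.

The two marginals of $Q$ have the same covariance. Their entropies differ by $|w\,\E_Qv_1|=O(|w\beta_1|)$. This is $o(L)$ by \eqref{bal}, because $w\ne0$ forces $\lambda_1\ge c$. The marginal entropies sum to at most the joint entropy, so each is at most $(1-\eta/3)L$. Now Lemma \ref{second}, \eqref{tight} and \eqref{typ} give \eqref{lln}.

\medskip\noindent\textbf{Step 7: moving one point.} We construct a group $(\Phi_h)_{h\in\mathbb R}$ of affine maps and a function $\theta(x)$ with the three properties below. Let $j_h$ be the Gaussian Jacobian, so that $\int f(\Phi_hx)j_h(x)\,d\gamma=\int f\,d\gamma$. Fix $t$, $h$ and $\eta>0$.
\begin{itemize}
\item[(P1)] Outside a set of $\gamma$-measure $O(n^{-10})$, we have $|\theta(x)|\le C$, $\theta(\Phi_hx)=\theta(x)+o(1)$ and $j_h(x)=e^{-h\theta(x)+o(1)}$, uniformly.
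\item[(P2)] $\gamma^2\{\bar D(x,y)>t,\ |D(\Phi_hx,y)-D(x,y)-h|>\eta\}=o(n^{-2})$.
\item[(P3)] If \eqref{bal} holds, then $\gamma^2\{\bar D(x,y)>t,\ |\theta(x)-\theta_n|>\eta\}=o(n^{-2})$.
\end{itemize}

Suppose first that $\beta_0^2\ge cL$. Let $\Phi_h$ add $h/\beta_0$ to $x_0$, and put $\theta(x)=x_0/\beta_0$. Then (P1) and (P2) are immediate. Under the tilt $e^{\theta_nD}$, the variable $\theta(x)$ is $N(\theta_n,\beta_0^{-2})$. So by \eqref{lln} the measure in (P3) is at most $n^{-2+o(1)}e^{-\eta^2\beta_0^2/2}$.

Suppose next that $\beta_0^2=o(L)$. Then \eqref{lln} holds, and $U=o(L)$ outside a set of measure $n^{-10}$. Put
\[
N(x)=x^TAx-\tr A,\qquad g(x,y)=\nabla_xD^TAx.
\]
Under \eqref{typ} and for $|\varepsilon|\le1$, the map $x\mapsto e^{\varepsilon A}x$ changes $D$ by $\varepsilon g+O(\varepsilon^2L)$. Its Gaussian Jacobian $j$ satisfies $\log j=-\varepsilon N+O(\varepsilon^2L)$. We show that, on $\{\bar D>t\}$ and outside a set of measure $o(n^{-2})$,
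\begin{equation}\label{Ng}
N(x)=t^*/4+o(L),\qquad \theta_ng(x,y)=N(x)+o(L).
\end{equation}
By \eqref{lln} we may assume $D=t^*+o(L)$, and so $N(u)=t^*/2+o(L)$. This event for $u$ has probability at most $n^{-2+o(1)}$. We have
\[
N(x)=\tfrac12N(u)+\tfrac12N(v)+u^TAv.
\]
Given $u$ with $|Au|^2\le CL$, the last two terms exceed $\eta L$ in absolute value with probability at most $n^{-c(\eta)}$, by Lemma \ref{HW}. This proves the first relation.

For the second, a change of variables gives $\E[j(x)\exp(\theta_nD(e^{\varepsilon A}x,y))]=e^{\psi(\theta_n)}$. So outside a set of measure $n^{-2-\varepsilon^2}$,
\[
\theta_nD(e^{\varepsilon A}x,y)+\log j(x)\le\theta_nt^*+\varepsilon^2L.
\]
On $\{\bar D>t\}$ this gives $\varepsilon(\theta_ng-N)\le C\varepsilon^2L+o(L)$. Taking arbitrarily small fixed $\varepsilon$ of both signs proves \eqref{Ng}.

Now put $g_n=t^*/(4\theta_n)\asymp L$, $\Phi_h=\exp(hA/g_n)$ and $\theta(x)=N(x)/g_n$. Then (P1)--(P3) follow from \eqref{typ} and \eqref{Ng}.

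\medskip\noindent\textbf{Step 8: stars and isolated edges.} The decomposition used here parallels Kallenberg's description of exchangeable random measures \cite{Ka}. Let $S_k=\{q_{-k}>1/k\}$. These sets increase with $k$, and $\gamma(S_k)=O(1/n)$ by (c). For rational $t$ and integers $k\ge1+|t|$, define measures on $\mathbb R$ by
\begin{align*}
I^n_{k,t}(f)&=n\int_{S_k}\big(1-e^{-q_t(x)}\big)f(\theta(x))\,d\gamma,\\
J^n_{k,t}(f)&=\frac{n^2}2\iint_{x,y\notin S_k}1\{\bar D>t\}\,f(\theta(x))\,d\gamma^2.
\end{align*}
By (b), (c) and (P1), along a subsequence they all converge weakly to measures $I_{k,t}$ and $J_{k,t}$ on $[-C,C]$. The first increases with $k$ and the second decreases. Put $\Lambda_t=\lim_k(I_{k,t}+J_{k,t})$. We claim that
\begin{equation}\label{pois}
\P(\tM-\bar m\le t)\to\exp(-\Lambda_t(1)).
\end{equation}

Condition on which sample points lie in $S_k$ and on their values. By \eqref{nodense}, with probability tending to one there is no edge among them. Apply Lemma \ref{AGG} to the other pairs, two pairs being neighbours if they share a point outside $S_k$. By \eqref{nodense} and (a), the conditional mean number of edges is
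\[
\sum_{i:Z_i\in S_k}q_t(Z_i)+J^n_{k,t}(1)+o_P(1).
\]
This is tight, so $b_1=O_P(1/n)$. For $K\ge1$, consider the event that no sample point has $q_t>K$. It is determined by the conditioning. On this event $b_2$ has mean at most
\[
n\int_{S_k^c}\big(n\gamma\{y:\bar D(x,y)>t,\ q_t(y)\le K\}\big)^2\,d\gamma(x)\le\frac{C_K}k,
\]
by (b). Finally,
\[
\E\exp\Big(-\sum_{i:Z_i\in S_k}q_t(Z_i)\Big)=\big(1-I^n_{k,t}(1)/n\big)^n.
\]
Letting $n$, then $k$, then $K$ tend to infinity proves \eqref{pois}.

Next let $t,t'$ be rational, let $0<\eta<1$, and put $h=t'-t+\eta$. By (P2),
\[
q_{t'}(\Phi_hx)\ge q_t(x)-\delta_n(x),\qquad \delta_n\ge0,\qquad n\int\delta_n\,d\gamma\to0.
\]
The same bound at level $-k$ shows that, for $k\ge|h|+1$, both $\Phi_h$ and $\Phi_{-h}$ map $S_k$ into $S_{2k}$, except on sets of measure $o(1/n)$. By (P1), $\Phi_h$ therefore maps $S_{2k}^c$ into $S_k^c$, except on a set of measure $o(1/n)$. These exceptional sets contribute $o(1)$ to $I^n_{k,t}$. They also contribute $o(1)$ to $J^n_{2k,t}$, because $q_t\le1$ outside $S_{2k}$.

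Substitute $x\mapsto\Phi_hx$ in the two integrals. For continuous $f\ge0$, (P1) and (P2) give
\[
I_{2k,t'}(f)\ge I_{k,t}(fe^{-h\theta}),\qquad J_{k,t'}(f)\ge J_{2k,t}(fe^{-h\theta}).
\]
Let $k\to\infty$ and $\eta\to0$, and then exchange $t$ and $t'$. We obtain
\[
\Lambda_t(d\theta)=e^{-\theta t}\nu(d\theta),\qquad \nu=\Lambda_0.
\]
By \eqref{pois} and tightness, $\nu$ is finite, nonzero and carried by $(0,C]$. So the limit of $\tM-\bar m$ is a Gumbel product. Under \eqref{bal}, (P3) shows that $\nu$ is a point mass at $\lim\theta_n$.

For later use we note one more consequence.
\begin{itemize}
\item[(d)] If $\nu$ is a point mass at $\theta_0$, then the maximizing pair has an endpoint $x$ with $\theta(x)=\theta_0+o_P(1)$.
\end{itemize}
Indeed, let $f\ge0$ be bounded and continuous with $f(\theta_0)=0$. Sum $f(\theta(x))$ over the non-isolated sample points in $S_k$ and over the endpoints of edges outside $S_k$. The mean of this sum is at most $2(I^n_{k,t}+J^n_{k,t})(f)$, which vanishes as $n\to\infty$ and then $k\to\infty$. Now let $t\to-\infty$.

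\medskip\noindent\textbf{Step 9: conclusion.} If $\liminf\Delta_n>0$, every subsequence has a further subsequence covered by Step 3. If $\Delta_n\to0$, every subsequence has a further subsequence covered by Step 4 or Step 8. Under (C3), and for normal data, the limit is then Gumbel with scale $\lim1/\theta_n$. Centering at the median gives \eqref{gumbel}.

If $\Delta_n\not\to0$, some subsequence has an antipodal limit. The convergence of types theorem then excludes a Gumbel limit. All the limit laws are continuous, so Step 2 also gives (iv). \qed

\subsection{Proof of Theorem \ref{th3}}

We use the original units. Let $\kappa$ be a large constant. Take a three-point law with mean $0$, variance $1$, $\kappa_3=\kappa$ and $\kappa_4=2+\kappa^2$. It exists because the Hankel matrix of these moments is positive definite. For $p=2n$, $n$ large and $\ell\in[0.6,0.65]$, let
\[
r_k=\frac{\kappa\,(\ell+(-1)^k/2)}{\sqrt{2pL}}>0,\qquad k\ge1.
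\]
The top two eigenvectors are the constant vector and the alternating vector. Their eigenvalues are asymptotic to $\ell\kappa\sqrt{p/(2L)}$ and $\frac12\kappa\sqrt{p/(2L)}$. The other eigenvalues equal $1-O(p^{-1/2})$. So $\Delta_n\to0$, and the first case of Step 7 applies.

\medskip\noindent\textbf{Step 1: a variational problem.} Put
\[
\bar x=\frac{(x_0,x_1,x_2)}{\sqrt{2L}},\qquad \bar y=\frac{(y_0,y_1,y_2)}{\sqrt{2L}},\qquad \xi=-\frac{\sum_{k\ge3}x_ky_k}{\sqrt{2pL}}.
\]
Uniformly over the sample pairs, $D/(\kappa\sqrt{2pL})=f+o_P(1)$, where
\[
f=\ell(\bar x_1-\bar y_1)^2+\tfrac12(\bar x_2-\bar y_2)^2+\bar x_1+\bar y_1+\frac{\bar x_0+\bar y_0+2\xi}{\kappa}.
\]
By Chernoff's bound and a union bound, all pairs lie within $o_P(1)$ of
\[
\mathcal C=\{|\bar x|\le1,\ |\bar y|\le1,\ |\bar x|^2+|\bar y|^2+\xi^2\le2\}.
\]
Conversely, take an interior point of $\mathcal C$. Apply Lemma \ref{second} with means $\sqrt{2L}\,\bar x$ and $\sqrt{2L}\,\bar y$, and with correlation $-\xi\sqrt{2L/p}$ between $x_k$ and $y_k$ for $k\ge3$. It gives $\tM/(\kappa\sqrt{2pL})\ge f(\bar x,\bar y,\xi)-o_P(1)$. Hence, for every convergent sequence $\ell_n\to\ell$, the maximizing pair lies within $o_P(1)$ of the set of maximizers of $f$ on $\mathcal C$.

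\medskip\noindent\textbf{Step 2: two competing maximizers.} First set $1/\kappa=0$. By strict convexity, at a maximizer both $(\bar x_1,\bar x_2)$ and $(\bar y_1,\bar y_2)$ are unit vectors. So their sum and difference are orthogonal. Let $2v$ be the length of the sum, and let $u\in[0,1]$ be the sine of the angle between the difference and the first axis. For $\ell=5/8$,
\[
f\le\tfrac12(1-v^2)(5-u^2)+2uv=\tfrac52-\tfrac12\big[(u-2v)^2+v^2(1-u^2)\big].
\]
The maximizers are therefore the two unordered pairs
\[
\mathcal A=\{(1,0),(-1,0)\},\qquad \mathcal B=\{(\tfrac12,\tfrac{\sqrt3}2),(\tfrac12,-\tfrac{\sqrt3}2)\}.
\]
The coefficient of $\ell$ in $f$ is maximal at $\mathcal A$ and zero at $\mathcal B$. So $\mathcal A$ is the only maximizer for $\ell>5/8$, and $\mathcal B$ is the only one for $\ell<5/8$. By compactness, for large $\kappa$ all maximizers are close to $\mathcal A$ or $\mathcal B$, uniformly in $\ell$. They are all close to $\mathcal B$ when $\ell=0.6$, and all close to $\mathcal A$ when $\ell=0.65$.

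The set $\mathcal C$ is invariant under rotations of $\bar x$. So at a maximizer $\nabla_{\bar x}f=\omega\bar x$ for some scalar $\omega$, and likewise for $\bar y$. The multipliers are $4\ell\pm1$ at the two points of $\mathcal A$, and $2$ at both points of $\mathcal B$. The coordinate $0$ of this equation reads $\kappa\bar x_0=1/\omega$. Hence, for large $\kappa$, both endpoints of a maximizer near $\mathcal B$ have $\kappa\bar x_0\in[1/2.1,1/1.9]$. Both endpoints of a maximizer near $\mathcal A$ have $\kappa\bar x_0\notin[1/2.2,1/1.8]$.

\medskip\noindent\textbf{Step 3: choice of $\ell$.} The probability that the maximizing pair has $|\bar x_1-\bar y_1|>1$ is continuous in $\ell$. It tends to $0$ at $\ell=0.6$ and to $1$ at $\ell=0.65$. Choose $\ell_n$ so that it equals $1/2$.

Every subsequence has a further subsequence on which $\ell_n$ converges and Step 8 above applies. There $\theta(x)$ is $\kappa\bar x_0$ times a factor with a finite positive limit. The maximizing pair is near each of $\mathcal A$ and $\mathcal B$ with probability tending to $1/2$, and the values of $\theta(x)$ in the two cases are separated. By (d), $\nu$ is not a point mass. The reduction to the Gaussian model and the convergence of types theorem complete the proof. \qed

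\subsection{Proof of Corollary \ref{cor}}

(a) The kernels $c^{-1}p^\alpha r_{|\lceil px\rceil-\lceil py\rceil|}$ converge a.e.\ to $|x-y|^{-\alpha}$ and are dominated by a multiple of it. So they converge in $L^2([0,1]^2)$. In the original units this gives
\[
\frac{\lambda_k}{cp^{1-\alpha}}\to\mu_k,\qquad \frac{s^2}{\lambda_1^2}\to\sum_{k\ge1}\rho_k^2,\qquad \frac p{\lambda_1^2}\to0.
\]
The limiting kernel is positive, so $\mu_1$ is simple by Jentzsch's theorem. Thus \eqref{anti} holds with $\sigma=0$ and $V_1=0$.

(b) Bound $\lambda_1$ by the largest absolute row sum. For $\alpha=1/2$ this gives $\lambda_1=O(\sqrt p)$, while $s^2\asymp p\log p$. So $\Delta_n\to0$ and (C3) holds. For $\alpha>1/2$ we have $s^2\asymp p$ and $\lambda_1=O(p^{1-\alpha}+\log p)$, so again $\Delta_n\to0$. If $L=o(p^{2\alpha-1})$, then $\lambda_1^2L=o(p)$. So (C3) holds under either of the stated conditions, and Theorem \ref{th2}(iii) applies. \qed

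\end{document}
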